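\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\opt}{\mathit{opt}}
\newcommand{\All}{\textsc{All}}
\newcommand{\One}{\textsc{One}}
\newcommand{\Ext}{\mathit{Ext}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\pf}[1]{\medskip\noindent\textit{Proof of #1.}\ }
\newcommand{\eop}{\hfill$\square$}

\begin{document}

\title{Quantifier Elimination into CNF Is Not Output-Polynomial at Bounded Treewidth unless NP $\subseteq$ QP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the removal of existential quantifiers from a CNF formula of bounded treewidth when the result must be a CNF formula too. Let $N$ be the size of the input and $\opt$ the number of clauses in the smallest result. A non-deterministic algorithm derives a result by $O(N\cdot\opt)$ resolutions. We prove that for formulas of a certain constant treewidth
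\begin{itemize}
\item no deterministic algorithm runs in time polynomial, or even quasi-polynomial, in $N+\opt$, unless NP has quasi-polynomial algorithms;
\item none runs in time $(N+\opt)^{2^{(\log N)^{1/50}}}$, unless the Exponential Time Hypothesis fails.
\end{itemize}
Under the randomized versions of these assumptions, the same holds for algorithms that never have to detect that they are done. The hard formulas consist of independent subformulas, each with one quantified variable, and a single linking clause, which is split into short ones. The core of the proof is the hardness of approximating the value of a hide-and-seek game between two tree automata with a constant number of states.
\end{abstract}

\section{Introduction}
Let $F(X,Y)$ be a CNF formula. The Quantifier Elimination Problem (QEP) asks for a CNF formula $F^*(Y)$ equivalent to $\exists X.F(X,Y)$. It is the basic step of image computation in model checking. Every solution may be exponentially larger than $F$. So the natural goal is an \emph{output-polynomial} solver, whose time is polynomial in the size $N$ of $F$ and the number $\opt$ of clauses in the smallest solution.

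Goldberg and Manolios~\cite{gm} observed that the usual solvers can be far from this goal on very simple inputs. The DP procedure~\cite{dp} produces too many resolvents. Solvers that enumerate satisfying assignments~\cite{mcm} take exponential time on a conjunction of independent subformulas, that is, they are not \emph{compositional}. The paper~\cite{gm} traces the difficulty to termination. A non-deterministic solver guesses the right clauses and is stopped by an oracle, while a deterministic one must find out that no clause is missing. That paper proposes a termination condition based on boundary points and proves the resulting solver compositional. This raises a question. On formulas that decompose, can a deterministic derivation always be about as short as a non-deterministic one?

For arbitrary formulas the answer is no unless P $=$ NP, simply because QEP contains SAT. The question becomes meaningful for formulas of bounded treewidth. They fall apart into independent subformulas, recursively, once a few variables are assigned. For them, SAT is no obstacle. One can test in linear time whether a clause is implied by $F$. One can also compile $\exists X.F$ into a circuit of linear size and count its models~\cite{cm}. Moreover, some solution can always be derived by $O(N\cdot\opt)$ resolutions.

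We show that, under standard assumptions, the answer is still no. There is a constant $t$ and a reduction that turns a 3-CNF formula $\varphi$ of length $n$ into a QEP instance of treewidth at most $t$ and size $N\le 2^{(\log n)^{40}}$, with
\[
\begin{array}{ll}
\opt\le N^2 & \text{if $\varphi$ is satisfiable,}\\
\opt\ge 2^n & \text{otherwise.}
\end{array}
\]
So no solver for treewidth $t$ is output-polynomial, or even output-quasi-polynomial, unless NP has quasi-polynomial algorithms.

Termination is not the reason. If NP has no randomized quasi-polynomial algorithms, the bound also holds for a solver that is stopped by an oracle as soon as its clauses suffice. In our formulas, removable boundary points are easy to produce and each of them is easy to eliminate. What is hard is to choose a clause that eliminates many of them at once. The formulas are also one clause away from being compositional. They have the form
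\[
F_1(x_1,Y_1)\wedge\dots\wedge F_m(x_m,Y_m)\wedge(x_1\vee\dots\vee x_m),
\]
where the $F_i$ share no variables and only $x_1,\dots,x_m$ are quantified. (We split the last clause to bound the treewidth.) Without that clause, the DP procedure needs at most $N^2$ resolutions.

The proof goes through a game. A \emph{hider} and a \emph{seeker} each pick a set of leaves of a tree, following rules that use a constant amount of memory per node. The seeker wants the two sets to meet. If this happens with a small probability $\rho$ under optimal play, then a formula built from $m$ copies of the game needs about $e^{\rho m}$ clauses, up to a polynomial in its size. So a \emph{factor} in $\rho$ becomes an \emph{exponent} in $\opt$.

The obstacle is that constant memory cannot hold even the name of a vertex. Hence the rules cannot make the players carry out a test from a probabilistically checkable proof. We get around this in three steps. A \emph{filter} discards the outcomes in which the seeker fails to guess a secret of the hider. This lets the seeker use long information that its state does not hold. An \emph{audit} makes a hider who disregards its secret lose a factor slightly above 1. Finally, we nest the game inside itself so that these small losses multiply.

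We make three contributions. First, we reduce such games to QEP with treewidth linear in the number of states. Second, we prove a large approximation gap for games with a constant number of states. Third, we derive the conditional lower bounds above, and similar ones for DNF output, for converting OBDDs into CNF and for partial quantifier elimination.

Section~\ref{sec:basic} fixes the terminology. Section~\ref{sec:games} relates games to QEP, and Section~\ref{sec:filters} introduces filters. The hard game is described in Section~\ref{sec:descr}. Section~\ref{sec:hard} contains the lower bounds. Earlier work is discussed in Section~\ref{sec:back}, and Section~\ref{sec:concl} lists open questions.

\section{Basic Definitions}
\label{sec:basic}
\textit{Notation:} The size $N$ of a CNF formula $F$ is its number of literal occurrences, and $|F|$ is its number of clauses. We write $[\ell]$ for $\{1,\dots,\ell\}$ and $\log$ for the binary logarithm.

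\begin{definition}
A \textbf{solution} for $\exists X.F(X,Y)$ is a CNF formula $F^*(Y)\equiv\exists X.F$. We denote by $\opt$ the least number of clauses in a solution. An assignment to $Y$ is \textbf{extendable} if it satisfies $\exists X.F$.
\end{definition}

\begin{definition}
Formula $F$ has \textbf{treewidth} at most $t$ if there is a tree of sets of variables (bags) with the following properties. Every bag has at most $t+1$ variables. The variables of each clause lie together in some bag. The bags containing any given variable form a subtree.
\end{definition}

\begin{proposition}
\label{p:nondet}
For fixed $t$ and $F$ of treewidth at most $t$, some solution can be derived from $F$ by $O(N\cdot\opt)$ resolutions.
\end{proposition}

All proofs are collected in the Appendix.

\begin{definition}
A \textbf{QEP-solver} prints a solution and halts. An \textbf{open-ended solver} is a randomized algorithm that prints clauses over $Y$ implied by $F$ and need not halt. It runs in time $S$ if, with probability at least $2/3$, the clauses printed in the first $S$ steps form a solution.
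\end{definition}

QP is the class of problems decidable in time $2^{(\log n)^{O(1)}}$, and BPQP is its bounded-error randomized version. From the Exponential Time Hypothesis (ETH)~\cite{eth} we use only that 3-SAT on formulas of length $n$ cannot be decided in time $2^{n^{o(1)}}$. Randomized ETH implies the same for bounded-error algorithms.

\section{Tree Games and Quantifier Elimination}
\label{sec:games}
We first define tree games (Definition~\ref{d:game}). Then we turn a game into a formula (Definition~\ref{d:formula}) and show that the game controls the size of the smallest solution (Proposition~\ref{p:formula}).

\begin{definition}
\label{d:game}
A \textbf{tree game} $\Gamma$ is played by a hider and a seeker on a rooted tree with $|\Gamma|$ nodes. The leaves are called \textbf{cells}. Each player has a set of states at every node and a start state at the root. For each of its states at an inner node, the player has one of the following rules, where $R$ is a set of pairs (child, state at that child).
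\begin{itemize}
\item \All: $R$ has at most one pair per child. The player enters all the listed children in the listed states.
\item \One: $R$ is not empty. The player picks one pair and enters that child in that state.
\end{itemize}
A \textbf{play} of a player is an outcome of applying its rules from the root down. Two plays \textbf{meet} if some cell is entered by both. The \textbf{width} of $\Gamma$ is the largest number of states of a player at a node.
\end{definition}

The players do not see each other's choices.

\begin{definition}
A \textbf{strategy} is a probability distribution on plays. A hider's strategy \textbf{holds $\Gamma$ to} $\rho$ if it meets each play of the seeker with probability at most $\rho$. A seeker's strategy \textbf{guarantees} $\rho$ if it meets each play of the hider with probability at least $\rho$. The game is \textbf{avoidable} if no play of the seeker meets all plays of the hider.
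\end{definition}

\begin{example}
\label{e:base}
Let the root have $k$ children, all of them cells, and let both players use \One. Choosing uniformly, the hider holds the game to $1/k$ and the seeker guarantees $1/k$.
\end{example}

\begin{remark}
\label{r:binary}
A node with $k$ children can be replaced by a chain of $k$ nodes, each carrying one of the children. Under \All, a player walks down the whole chain and enters the listed children. Under \One, it either takes a listed pair at the current child or, if a later child is listed, walks on in the same state. This preserves the width and the sets of cells that can be entered, and at most doubles $|\Gamma|$. So in this section every node has at most two children.
\end{remark}

Introduce a variable $\alpha_{v,q}$ for every node $v$ and seeker's state $q$ at $v$, and a variable $\beta_{v,q}$ for every hider's state $q$ at $v$. Call a cell $v$ \emph{marked} if some $\alpha_{v,q}$ is true. We use two CNF formulas.
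\begin{itemize}
\item $U(\alpha)$ says that the true variables $\alpha_{v,q}$ describe a play of the seeker. At the root, only the start state is true. If no state is true at an inner node, none is true at its children. Otherwise exactly one is true, and the true states of the children are an outcome of its rule.
\item $B(\alpha,\beta)$ says the following. At a cell $v$, $\beta_{v,q}$ is true iff $v$ is marked. At an inner node, $\beta_{v,q}$ is the disjunction (for \All) or the conjunction (for \One) of the variables $\beta$ listed in the hider's rule. The variable of the hider's start state is true.
\end{itemize}
Every constraint involves only a node and its children. For fixed width it takes $O(1)$ clauses. By induction on the tree, the recurrences in $B$ make $\beta_{v,q}$ true iff every way for the hider to continue from $(v,q)$ enters a marked cell. Hence
\begin{equation}
\label{eq:B}
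\exists\beta.B(\alpha,\beta)\ \Leftrightarrow\ \text{all hider's plays enter a marked cell.}
\end{equation}

\begin{definition}
\label{d:formula}
Let $U_i,B_i$, $i\in[m]$, be copies of $U,B$ on disjoint sets of variables $Y_i$. Put $Y=Y_1\cup\dots\cup Y_m$ and
\[
F=\bigwedge_{i=1}^m\big((x_i\vee U_i)\wedge(\overline{x}_i\vee B_i)\big)\wedge(x_1\vee\dots\vee x_m).
\]
Here a literal is disjoined with a formula by adding it to every clause. We replace the last clause by $\overline{x}'_1\vee x_1$, the clauses $\overline{x}'_i\vee x'_{i-1}\vee x_i$ for $1<i\le m$, and the unit clause $x'_m$. The set $X$ consists of all $x_i$ and $x'_i$. The resulting formula is denoted by $F(\Gamma,m)$.
\end{definition}

The variables of $Y$, including those of $\beta$, are free, and
\begin{equation}
\label{eq:proj}
\exists X.F\equiv\bigwedge_i(U_i\vee B_i)\wedge\bigvee_i B_i .
\end{equation}
For a seeker's strategy $\nu$, let $\pi_\nu$ be the following distribution on assignments to $Y$. Independently in each copy, $\alpha$ describes a play drawn from $\nu$, and $\beta$ is uniformly random. The \emph{weight} of a clause is the probability that $\pi_\nu$ falsifies it.

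\begin{proposition}
\label{p:formula}
Let $\Gamma$ be an avoidable game of width $w$. Then $F=F(\Gamma,m)$ has treewidth at most $6w$, and no assignment in the support of any $\pi_\nu$ is extendable. Moreover:
\begin{itemize}
\item[a)] If the hider can hold $\Gamma$ to $\rho\le 1/(2m)$, then $\opt\le N^2$. For every $\nu$, some clause over $Y$ implied by $F$ has weight at least $1/2$.
\item[b)] If $\nu$ guarantees $\rho\le 1/2$, then every clause over $Y$ implied by $F$ has weight at most $(1-\rho)^m$. Hence $\opt\ge(1-\rho)^{-m}$.
\end{itemize}
\end{proposition}

\section{Filters}
\label{sec:filters}
In a tree game, entering a common cell can only help the seeker. In this section, we build games in which a collision of two words has the opposite effect and cancels the payoff (Proposition~\ref{p:filter}).

Let $\Delta$ be a tree game in which each player may start in any of its states at the root.

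\begin{definition}
A \textbf{prefix} of length $g$ for a player is a graph with layers $0,\dots,g$. Layer $0$ has one vertex, and layer $g$ consists of states of this player at the root of $\Delta$. Edges go from a layer to the next one and are labeled with bits. Every vertex outside layer $g$ has an outgoing edge.

A \textbf{plan} is a path from layer $0$ to layer $g$ together with a play of $\Delta$ starting in the last vertex of this path. The labels of the path form the \textbf{word} of the plan. Two plans \textbf{pass} if their words have no 1 in a common place. Their \textbf{payoff} is 1 if they pass and their plays meet, and 0 otherwise.
\end{definition}

\begin{definition}
Given prefixes for both players and integers $K,Q\ge2$, we define $\Delta_g,\dots,\Delta_0$. The states at the root of $\Delta_j$ are the vertices of layer $j$.

The root of $\Delta_g$ has $Q$ copies of $\Delta$ as children. Each player enters one of them, keeping its state.

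For $j<g$, the top of $\Delta_j$ is a \textbf{gate}. Its root has a single child. On entering this child, each player picks an edge leaving its current vertex. The child has $K$ children called \textbf{rows}. Each row has $K$ children called \textbf{slots}, which are copies of $\Delta_{j+1}$.
\begin{itemize}
\item A player whose edge has label 1 enters one row and all the slots of this row.
\item A player whose edge has label 0 enters all the rows and one slot in each of them.
\end{itemize}
Slots are entered in the state at the end of the edge. The game $\Delta_0$ is the \textbf{filtered game}.
\end{definition}

If layers have at most $w'$ vertices, the new nodes need at most $2w'$ states. The filtered game is avoidable, since in each copy of $\Delta_g$ the hider can take a copy of $\Delta$ that the seeker has not entered.

To \emph{lift} a random plan, a player draws it once. It follows the path of the plan in all the gates and uses the play of the plan in every copy of $\Delta$ that it enters. Its choices of rows, slots and copies of $\Delta$ are uniform and independent.

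\begin{proposition}
\label{p:filter}
\mbox{}
\begin{itemize}
\item[a)] Let a random plan of the hider have expected payoff at most $p$ against every plan of the seeker. Then its lift holds $\Delta_0$ to $p/Q+g/K$.
\item[b)] Let a random plan of the seeker have expected payoff at least $p$ against every plan of the hider. Then its lift guarantees $(1-g/Q)\,p/Q$ in $\Delta_0$.
\end{itemize}
\end{proposition}

\begin{remark}
At a gate, the expected number of common slots is 1 for every pair of bits. If both bits are 1, however, all of this expectation comes from an event of probability $1/K$. Meeting many times counts no more than meeting once. So for huge $K$ this case contributes almost nothing.
\end{remark}

\section{Description of the Hard Game}
\label{sec:descr}
Fix a 3-CNF formula $\varphi$ whose length $n$ is sufficiently large. In this section, we define an operation $\Ext$ on games. It almost preserves the value if $\varphi$ is satisfiable (Proposition~\ref{p:sat}). Otherwise it increases the value, up to a ceiling (Proposition~\ref{p:unsat}).

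\subsection{Sheets, Sites and Tags}
We use two known results. Petrank~\cite{petrank} (see also~\cite{gs}) gave a polynomial-time reduction from $\varphi$ to a graph $(V,E)$ with the following property. If $\varphi$ is satisfiable, the graph is 3-colorable. Otherwise, every 3-coloring leaves at least a fixed positive fraction of the edges monochromatic.

Consider the following test with two provers. A \emph{question} is a tuple $e\in E^r$ together with a choice of an endpoint in each of its edges. These endpoints form a tuple $v\in V^r$. The question is drawn uniformly. The first prover sees $e$ and gives an \emph{answer}, which is a proper 3-coloring of each of the $r$ edges separately. The second prover sees $v$ and gives $r$ colors. The provers win if they agree on $v$. By Raz's parallel repetition theorem~\cite{raz}, there is a constant $0<\gamma\le1$ such that for unsatisfiable $\varphi$ and every $r$ they win with probability at most $2^{-\gamma r}$.

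Take $r=\lceil\gamma^{-1}\log(128n)\rceil$. There are $L=(2|E|)^r$ questions.

\begin{definition}
A \textbf{site} is a question together with an answer to its tuple $e$. The \textbf{tag} of the site is $(v,c)$, where $c\in[3]^r$ lists the colors that the answer gives to $v$. We encode the pairs in $V^r\times[3]^r$ by distinct strings of $d=\lceil r\log(3|V|)\rceil$ bits.

A \textbf{sheet} chooses an answer for every $e\in E^r$. So it \textbf{selects} $L$ sites, one per question. A \textbf{random tag} is $(v,c)$, where $v$ comes from a uniform question and $c$ is uniform and independent of $v$.
\end{definition}

\begin{proposition}
\label{p:tags}
\mbox{}
\begin{itemize}
\item[a)] If $\varphi$ is satisfiable, there is a random sheet such that each $\tau\in\{0,1\}^d$ is the tag of a selected site with probability at most $3^{-r}$.
\item[b)] Let $\varphi$ be unsatisfiable, and let $Z$ be a set of at least $L/2$ sites selected by one sheet. Then a random tag is the tag of a site of $Z$ with probability at least $32n\cdot3^{-r}$.
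\end{itemize}
\end{proposition}

We would like the hider to pick a sheet and the seeker to pick one tag. But the rules cannot confine the seeker to the sites of one tag. So we split every site into many positions. The hider should take the position given by a part of its secret, and this part depends on the tag. The filter lets the seeker learn the part for one tag only. The rules cannot make the hider use its secret either. This is what the audit is for.

\subsection{Parameters}
Put $b=\lceil\log(3^rL)\rceil$ and $\ell=2db$. Split $[\ell]$ into consecutive blocks $J_{1,0},J_{1,1},\dots,J_{d,0},J_{d,1}$ of size $b$. For $\tau\in\{0,1\}^d$, let $I(\tau)=\bigcup_k J_{k,\tau_k}$. Then $|I(\tau)|=\ell/2$, and $|I(\tau')\setminus I(\tau)|\ge b$ whenever $\tau'\ne\tau$.

For $i\in[\ell]$, define a unit vector $c(i)=(c_0(i),c_1(i))$ by
\[
c_0(i)=\frac{\ell^2-i^2}{\ell^2+i^2},\qquad c_1(i)=\frac{2i\ell}{\ell^2+i^2}.
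\]
Put $\theta=1/(2\ell^2)$. For $i\ne j$,
\begin{equation}
\label{eq:circle}
\langle c(i),c(j)\rangle=1-\frac{2\ell^2(i-j)^2}{(\ell^2+i^2)(\ell^2+j^2)}\le1-\theta .
\end{equation}
The prefixes below have length $g\le18\ell^5$. The other parameters are
\begin{align*}
\lambda&=\frac{\theta}{8\ell}, & D&=8\ell^2\prod_{j=1}^{\ell}(\ell^2+j^2), & Q&=\frac{LD}{4},\\
\delta&=\frac{2}{Q\,2^{\ell/2}\,3^r}, & T&=\Big\lceil\frac{2\ln(4n)}{\lambda}\Big\rceil, & K&=\frac{Tg}{\delta}.
\end{align*}
The numbers $Q$, $K$ and $1/(4\delta)$ are integers. We have $2\log^2n\le\ell=O(\log^4n)$ and $Q\ge\ell^{2\ell}$. So for large $n$,
\begin{equation}
\label{eq:small}
16nQ\delta\le\lambda/2,\qquad g/Q\le\lambda/2,\qquad \lambda\le1/7 .
\end{equation}

\subsection{Prefixes}
Let $0\le k_1\le k_2$ be integers, $k_2\ge1$. A \emph{lottery with odds} $k_1/k_2$ is a sequence of segments of lengths $k_1+1,\dots,k_2$. A player who takes part in it puts exactly one 1 in each segment. A player who does not puts only zeros. Suppose that both take part and that one of them chooses uniformly and independently. Then, whatever the other does, no collision occurs with probability
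\[
\prod_{k=k_1+1}^{k_2}(1-1/k)=k_1/k_2 .
\]

A word consists of $\ell$ consecutive parts. Part $i$ has two places $(i,0)$ and $(i,1)$, followed by four lotteries $(i,h,h')$, where $h,h'\in\{0,1\}$. Lottery $(i,h,h')$ has odds $c_{h\oplus h'}(i)$ and length at most $4\ell^4$.

The hider picks a \emph{coin} $h\in\{0,1\}$ and a \emph{secret} $z\in\{0,1\}^\ell$. For every $i$, it puts 1 at $(i,z_i)$ and 0 at $(i,1-z_i)$. It takes part in all the lotteries $(\cdot,h,\cdot)$ and ends in state $h$.

The seeker \emph{guesses} $z_i=a$ by putting 1 at $(i,1-a)$. A wrong guess causes a collision and a right one does not. The seeker has two modes, and it puts zeros wherever nothing else is specified.
\begin{itemize}
\item \emph{Attack.} It picks $\tau\in\{0,1\}^d$ and guesses $z_i$ for all $i\in I(\tau)$. It ends in state \textit{attack}.
\item \emph{Audit.} It picks one index $i$, a bit $a$ and a coin $h'$. It guesses $z_i=a$ and takes part in the two lotteries $(i,\cdot,h')$. It ends in state $(h',a)$.
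\end{itemize}

These prefixes have layers of constant size. The strings $z$ and $\tau$ and the guesses are chosen bit by bit. A player remembers only its mode, its coin, the bit $a$, the current bit $\tau_k$, whether the audited part is ahead, current or behind, and whether it has already put its 1 into the current pair or segment. In particular, $z$, $\tau$ and $i$ are \emph{not} remembered.

\subsection{The Operation $\Ext$}
Given a game $\Gamma$, we build $\Delta$ from the following layers. The players keep their states until they enter a copy of $\Gamma$.
\begin{enumerate}
\item The root has a child for every $e\in E^r$. Both players enter all of them.
\item Node $e$ has a child for every answer. The hider enters one of them and the seeker enters all.
\item An answer has its $2^r$ sites as children. Both players enter all of them.
\item A site with tag $\tau$ has a child for every \emph{position} $\omega\in\{0,1\}^{I(\tau)}$. The hider enters one position, and so does an attacker. An auditor enters all of them.
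\item A position has as children one \emph{target} cell and \emph{desks} $1,\dots,\ell$. The hider enters all of these. An attacker enters the target only. An auditor enters one desk.
\item Desk $j$ under position $\omega$ has, for each $(h,h',a)\in\{0,1\}^3$, a \emph{bundle} of
\begin{equation}
\label{eq:bundle}
D\,c_{h\oplus h'}(j)\,\big(1+\theta\cdot\mathbf{1}[\,j\in I(\tau),\ \omega_j\ne a\,]\big)
\end{equation}
copies of $\Gamma$ as children. This number is an integer. The hider in state $h$ enters all the copies in the bundles $(h,\cdot,\cdot)$. The auditor in state $(h',a)$ enters all the copies in the bundles $(\cdot,h',a)$. Copies are entered in the start states of $\Gamma$.
\end{enumerate}

\begin{definition}
$\Ext(\Gamma)$ is the filtered game obtained from $\Delta$, the prefixes above and the numbers $K,Q$.
\end{definition}

Every node outside the copies of $\Gamma$ has at most $w_0$ states per player, where $w_0$ is an absolute constant. So if $\Gamma$ has width at most $w_0$, then so does $\Ext(\Gamma)$.

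\begin{definition}
Let $\nu$ be a seeker's strategy in $\Gamma$. Then $\Ext(\nu)$ is the lift of the following random plan.
\begin{itemize}
\item With probability $\lambda$, attack. Take a random tag as $\tau$ and guess uniformly. At every site with tag $\tau$, enter the position given by the guesses. At the other sites, enter the all-zero position.
\item With probability $1-\lambda$, audit. Choose $i$, $a$, $h'$ and the lottery entries uniformly. Enter desk $i$ at every position. Use independent samples of $\nu$ in the copies of $\Gamma$.
\end{itemize}
\end{definition}

\begin{remark}
The rules do not make an auditor go to the desk of the index that it guessed. At another desk $j$ it could collect the bonus $\theta$ even from a hider who follows its secret. But the lottery weighs the hider's two coins by $c(i)$, and the desk weighs them by $c(j)$. By~(\ref{eq:circle}), choosing $j\ne i$ costs at least as much as the bonus brings.
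\end{remark}

\begin{proposition}
\label{p:sat}
Let $\varphi$ be satisfiable and $\rho\ge\delta$. If the hider can hold $\Gamma$ to $\rho$, then it can hold $\Ext(\Gamma)$ to $\rho+g/K$.
\end{proposition}

\begin{proposition}
\label{p:unsat}
Let $\varphi$ be unsatisfiable and $0<\rho\le4n\delta$. If $\nu$ guarantees $\rho$ in $\Gamma$, then $\Ext(\nu)$ guarantees $(1+\lambda)\rho$ in $\Ext(\Gamma)$.
\end{proposition}

\subsection{Nesting}
Let $\Gamma_0$ be the game of Example~\ref{e:base} with $1/\delta$ cells, and let $\nu_0$ be the uniform strategy. Put $\Gamma_{k+1}=\Ext(\Gamma_k)$ and $\nu_{k+1}=\Ext(\nu_k)$.

\begin{proposition}
\label{p:nest}
The game $\Gamma_T$ is avoidable, has width at most $w_0$ and has at most $2^{(\log n)^{38}}$ nodes. If $\varphi$ is satisfiable, the hider can hold $\Gamma_T$ to $2\delta$. Otherwise, $\nu_T$ guarantees $4n\delta$.
\end{proposition}

\section{Hardness of QEP}
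\label{sec:hard}
We now combine Propositions~\ref{p:formula} and~\ref{p:nest}. Put $t=6w_0$, $F=F(\Gamma_T,1/(4\delta))$ and $\pi=\pi_{\nu_T}$.

\begin{proposition}[main reduction]
\label{p:main}
For every sufficiently long 3-CNF formula $\varphi$ of length $n$, the formula $F$ has treewidth at most $t$ and can be built deterministically in time $2^{(\log n)^{40}}$.
\begin{itemize}
\item[a)] If $\varphi$ is satisfiable, then $\opt\le N^2$.
\item[b)] Otherwise, every clause over $Y$ implied by $F$ has weight at most $2^{-n}$ under $\pi$, and $\opt\ge2^n$.
\end{itemize}
\end{proposition}

\begin{proposition}[main result]
\label{p:lower}
There is a constant $t$ such that the following holds for formulas of treewidth at most $t$.
\begin{itemize}
\item[a)] Unless NP $\subseteq$ QP, no deterministic QEP-solver runs in time $2^{(\log(N+\opt))^{O(1)}}$.
\item[b)] Unless ETH fails, no deterministic QEP-solver runs in time $(N+\opt)^{2^{(\log N)^{1/50}}}$.
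\item[c)] No open-ended solver meets the bound of a) unless NP $\subseteq$ BPQP. None meets the bound of b) unless randomized ETH fails.
\item[d)] Unless NP $\subseteq$ QP, no deterministic algorithm that runs in time quasi-polynomial in $N$ distinguishes $\opt\le N^2$ from $\opt\ge2^{2^{(\log N)^{1/40}}}$.
\end{itemize}
\end{proposition}

\begin{remark}
Draw an assignment from $\pi$ and set all the variables of $X$ to 0. The resulting point falsifies only the clause $x'_m$, and no change to $X$ makes it satisfy $F$. In the terms of~\cite{gm}, it is a removable boundary point. If $\varphi$ is satisfiable, one implied clause eliminates such points with total weight at least $1/2$.

Suppose that a quasi-polynomial algorithm, given $F$ and samples from $\pi$, could find an implied clause over $Y$ of weight at least $1/N$ whenever one of weight $1/2$ exists. We could test its output for implication, estimate its weight by sampling and so decide $\varphi$. Hence finding even \emph{one} good clause is hard, unless NP $\subseteq$ BPQP.
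\end{remark}

\begin{corollary}
\label{c:others}
Unless NP $\subseteq$ QP, none of the following problems has a deterministic algorithm whose time is quasi-polynomial in the sizes of the input and of the smallest output.
\begin{itemize}
\item[a)] Given $\exists X.F$ of a certain constant treewidth, find an equivalent DNF formula.
\item[b)] Given an OBDD, find an equivalent CNF formula. The same holds for DNF.
\item[c)] (Partial quantifier elimination~\cite{pqe}.) Given $\exists X.(C\wedge H)$ of treewidth at most $t$, where $C$ is a unit clause, find a CNF formula $F^*(Y)$ with $\exists X.(C\wedge H)\equiv F^*\wedge\exists X.H$.
\end{itemize}
\end{corollary}

\section{Background}
\label{sec:back}
The comparison of deterministic and non-deterministic derivations, the notion of compositionality and removable boundary points come from~\cite{gm}. Proposition~\ref{p:nondet} is a standard consequence of the treewidth bound for the DP procedure~\cite{rd}. Bounded treewidth gives efficient compilation into OBDDs~\cite{fpv}, projected model counting~\cite{fhmw} and quantifier elimination into structured deterministic DNNF~\cite{cm}. Our result shows that the choice of CNF or DNF as the target language matters, even when a small result exists. We know of no earlier superpolynomial lower bound in terms of $N+\opt$ for QEP at bounded treewidth.

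Without a width restriction, Liberatore~\cite{lib} showed that deciding whether a solution of a given size exists is $D_2^p$-hard. Umans~\cite{umans} proved that DNF minimization is hard to approximate when the input is a DNF formula. For truth tables, the greedy algorithm is within a logarithmic factor of the optimum, and hardness of approximation was proved in~\cite{ahmps,feldman}. These results do not bound the treewidth of the input. OBDDs are routinely converted into irredundant two-level forms~\cite{minato}, and for Horn functions an output-polynomial conversion is known~\cite{hi}. Corollary~\ref{c:others} rules out such a conversion for general functions unless NP $\subseteq$ QP.

Several ingredients of our proof are borrowed. Making the irrelevant points of a covering problem cheap to cover goes back to Gimpel~\cite{gimpel}. Passing from a fractional cover to an integral one is standard~\cite{lovasz}. The repeated coloring test, with its symmetry under permutations of colors, was used by Feige et al.~\cite{fhks}. Recursive composition on a tree was used for hardness of approximation by Halperin and Krauthgamer~\cite{hk}. The way desks reward an auditor is the spherical scoring rule, see~\cite{gr}. To our knowledge, the filter, and its use with a scoring rule to make up for constant memory, are new.

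\section{Conclusion}
\label{sec:concl}
We have shown that QEP has no output-quasi-polynomial solver for formulas of a certain constant treewidth unless NP $\subseteq$ QP. Under the randomized version of this assumption, no termination condition can change this, because the difficulty lies in choosing the clauses.

Our constant $t$ is not small, and the proof makes essential use of deep branching trees. The following questions remain open:
a) Is QEP output-polynomial for bounded pathwidth?
b) What is the least treewidth at which it is hard?
c) Does P $\ne$ NP suffice to exclude output-polynomial solvers?
d) How far can the constant $1/50$ be increased?

\appendix

\section*{Proofs of Section~\ref{sec:basic}}

\pf{Proposition~\ref{p:nondet}}
Let $C$ be a clause of a smallest solution. Assign the variables of $C$ so as to falsify it. What remains of $F$ is unsatisfiable and has treewidth at most $t$. Run the DP procedure on it, eliminating variables from the leaves of the tree of bags towards the root. Each elimination stays within a bag and so produces at most $3^{t+1}$ distinct clauses. Hence the empty clause is derived by $O(N)$ resolutions. Restoring the falsified literals gives a derivation from $F$ of a subclause of $C$. These subclauses are implied by $F$ and imply the solution, so they form a solution. \eop

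\section*{Proofs of Section~\ref{sec:games}}

\pf{Proposition~\ref{p:formula}}
For each copy $i$ and node $v$, form a bag from $x_i$ and the variables $\alpha,\beta$ of $v$ and of its children. It has at most $6w+1$ variables. Arrange these bags as the tree of the game. Attach the root bag of copy $i$ to the bag $\{x_i,x'_{i-1},x'_i\}$ (omitting $x'_0$), and join the latter bags into a path. So the treewidth is at most $6w$.

If $U_i$ holds, the marked cells of copy $i$ are those of a seeker's play. Since $\Gamma$ is avoidable, (\ref{eq:B}) shows that $B_i$ is then false. By~(\ref{eq:proj}), no assignment in the support of $\pi_\nu$ is extendable.

\smallskip
\textit{Part a).} Let $R$ be the set of resolvents of $F$ on $x_i$ between $x_i\vee U_i$ and $\overline{x}_i\vee B_i$, over all $i$. It is equivalent to $\bigwedge_i(U_i\vee B_i)$. Since $N\ge m(|U|+|B|)$, it has at most $m|U||B|\le N^2/4$ clauses.

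For a tuple $s=(s_1,\dots,s_m)$ of hider's plays, let $C_s$ be the clause saying that, for some $i$, a cell entered by $s_i$ is marked in copy $i$. It is a disjunction of variables $\alpha$. It is implied by $F$, because $F$ implies that some $B_i$ holds and then (\ref{eq:B}) applies.

Let $y$ satisfy $R$ and not be extendable. By~(\ref{eq:proj}), all $B_i$ are false under $y$, so all $U_i$ are true. Thus $y$ describes a seeker's play $u_i$ in each copy. It falsifies $C_s$ iff no $s_i$ meets $u_i$. Draw the $s_i$ independently from the hider's strategy. Then
\[
\Pr_s[\,y\text{ falsifies }C_s\,]\ge(1-\rho)^m\ge1/2 .
\]
Take $|Y|+1$ independent tuples $s$. The expected number of such $y$ that satisfy all the clauses $C_s$ is at most $2^{|Y|}2^{-|Y|-1}<1$. So for some choice of the tuples, these clauses and $R$ form a solution. It has at most $N^2/4+N\le N^2$ clauses. Averaging the displayed inequality over $y$ drawn from $\pi_\nu$ gives a clause $C_s$ of weight at least $1/2$.

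\smallskip
\textit{Part b).} Let $C$ be an implied clause over $Y$ of positive weight. The assignments falsifying $C$ form a product $P_1\times\dots\times P_m$, where $P_i$ is a subcube of the assignments to $Y_i$. As the weight is positive, every $P_i$ has a point satisfying $U_i$.

No $P_i$ has a point satisfying $B_i$. Otherwise, combine this point with points of the other $P_j$ that satisfy $U_j$. The result satisfies~(\ref{eq:proj}) and falsifies $C$, which is impossible.

We claim that each $P_i$ has probability at most $1-\rho$. If $P_i$ fixes a variable of $\beta$, its probability is at most $1/2\le1-\rho$. Suppose that it fixes none. Let $\alpha^*$ be obtained by setting to 1 all the variables of $\alpha$ that are free in $P_i$. Then $(\alpha^*,\beta)\in P_i$ for every $\beta$, so $B_i(\alpha^*,\beta)$ is false for every $\beta$. By~(\ref{eq:B}), some hider's play $s$ enters no cell marked by $\alpha^*$. Every point of $P_i$ marks a subset of those cells. So the probability of $P_i$ is at most the probability that a play drawn from $\nu$ does not meet $s$. This is at most $1-\rho$.

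The copies are independent, so $C$ has weight at most $(1-\rho)^m$. The clauses of a solution are implied by $F$ and together exclude the whole support of $\pi_\nu$. Hence there are at least $(1-\rho)^{-m}$ of them. \eop

\section*{Proofs of Section~\ref{sec:filters}}

\pf{Proposition~\ref{p:filter}}
We use two facts.
\begin{itemize}
\item Every play enters $K$ slots in each gate that it enters. So it enters exactly $K^j$ copies of $\Delta_j$ and exactly $K^g$ copies of $\Delta$. Each of the latter determines a plan: the edges picked on the way to this copy, and the play inside it. Different copies may determine different plans.
\item A player using a lift enters each slot of an entered gate with probability $1/K$, whichever bit it has. So, conditioned on any plan, it enters a given copy of $\Delta_j$ with probability $K^{-j}$ and a given copy of $\Delta$ with probability $K^{-g}/Q$.
\end{itemize}

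\smallskip
\textit{Part a).} Fix a play of the seeker. Call a gate \emph{bad} if both players enter it, have bit 1 and pick the same row. The seeker enters $K^j$ copies of $\Delta_j$. The gate of each is bad with probability at most $K^{-j}/K$. So some gate is bad with probability at most $g/K$.

Suppose that the plays meet and no gate is bad. Then they meet in a copy of $\Delta$, and at no gate on the way to it are both bits equal to 1. So the hider's plan has payoff 1 against the seeker's plan for this copy. For each of the $K^g$ copies entered by the seeker, the probability that the hider enters it and the payoff is 1 is at most $pK^{-g}/Q$. The sum of these bounds is $p/Q$.

\smallskip
\textit{Part b).} Fix a play of the hider and condition on the seeker's plan. Call a copy of $\Delta$ \emph{good} if the hider enters it and the hider's plan for it has payoff 1 against the seeker's plan. Let $H$ be the number of good copies and $Z$ the number of those that the seeker enters. If $Z\ge1$, the plays meet. Also, $\Ex Z=HK^{-g}/Q$.

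Condition further on the seeker entering a given good copy $A$. We bound the expected number of other good copies that it enters. The way to such a copy leaves the way to $A$ in the gate of a copy of some $\Delta_j$, $j<g$. (It cannot do so in $\Delta_g$, where the hider enters only one child.) Since $A$ is good, the two bits at this gate are not both 1. There are two cases.
\begin{itemize}
\item Exactly one bit is 1. Then the players share only one slot, namely the one above $A$. This gate contributes nothing.
\item Both bits are 0. The hider has $K-1$ other slots, all in other rows. The seeker enters each of them with probability $1/K$. Below each, the hider enters $K^{g-j-1}$ copies of $\Delta$. Having entered the slot, the seeker enters each of these copies with probability $K^{-(g-j-1)}/Q$. This gate contributes at most $1/Q$.
\end{itemize}
There are $g$ gates on the way to $A$. Therefore $\Ex[Z(Z-1)]\le(g/Q)\,\Ex Z$, and
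\[
\Pr[Z\ge1]\ge\Ex[Z-Z(Z-1)]\ge(1-g/Q)\,HK^{-g}/Q .
\]
Finally, average over the seeker's plan. Each of the hider's $K^g$ copies is good with probability at least $p$, so $\Ex H\ge pK^g$. (If $g\ge Q$, there is nothing to prove.) \eop

\section*{Proofs of Section~\ref{sec:descr}}

\pf{Proposition~\ref{p:tags}}
\textit{Part a).} Fix a proper coloring of the graph and $r$ independent uniform permutations of the three colors. Answer for the $k$-th edge of every tuple with the coloring changed by the $k$-th permutation. Then all the selected sites with vertex tuple $v$ have the same color tuple, and it is uniform in $[3]^r$.

\smallskip
\textit{Part b).} Let $\Lambda(v)$ be the set of all $c$ such that $(v,c)$ is the tag of a site of $Z$. For a uniform question, let $\chi$ be the indicator that its selected site is in $Z$. Then $\Ex\chi\ge1/2$, and $\chi=1$ implies $\Lambda(v)\neq\emptyset$.

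Let the first prover follow the sheet. Let the second prover give a uniform element of $\Lambda(v)$ whenever there is one. They win with probability at least $\Ex[\chi/|\Lambda(v)|]$, where the ratio is taken to be 0 if $\chi=0$. Randomization does not help the provers, so this is at most $2^{-\gamma r}\le1/(128n)$. By the Cauchy--Schwarz inequality,
\[
\frac14\le(\Ex\chi)^2\le\Ex\Big[\frac{\chi}{|\Lambda(v)|}\Big]\cdot\Ex|\Lambda(v)|\le\frac{\Ex|\Lambda(v)|}{128n}.
\]
The probability in question is $3^{-r}\,\Ex|\Lambda(v)|\ge32n\cdot3^{-r}$. \eop

\pf{Proposition~\ref{p:sat}}
The hider uses the following random plan. The secret $z$, the coin $h$ and the lottery entries are uniform. The sheet is that of Proposition~\ref{p:tags}a. At a selected site with tag $\tau$, the position is $z$ restricted to $I(\tau)$. In the copies of $\Gamma$, the hider uses its strategy for $\Gamma$. All the random choices are independent. By Proposition~\ref{p:filter}a, it suffices to show that the expected payoff against any fixed plan of the seeker is at most $Q\rho$.

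\smallskip
\textit{Attack with string $\tau$.} The plans pass with probability $2^{-\ell/2}$. Given that they pass, the bits of $z$ outside $I(\tau)$ are uniform and independent of the sheet. The plays can meet only at a target.

A site with tag $\tau$ is selected with probability at most $3^{-r}$. At a selected site with tag $\tau'\ne\tau$, the hider's position includes at least $b$ bits of $z$ outside $I(\tau)$. So it equals the attacker's position with probability at most $2^{-b}$. There are $L$ selected sites, and $L2^{-b}\le3^{-r}$. Hence the expected payoff is at most
\[
2^{-\ell/2}\cdot2\cdot3^{-r}=Q\delta\le Q\rho .
\]

\smallskip
\textit{Audit with $i,a,h'$.} The plays can meet only in copies of $\Gamma$. Let $W$ be the number of copies entered by both players if the plans pass, and $W=0$ if they do not. By the union bound, the expected payoff is at most $\rho\,\Ex W$.

Condition on $z$ and the sheet. If $z_i\ne a$, then $W=0$. Let $z_i=a$. The only lottery in which both players take part is $(i,h,h')$. So, given $h$, the plans pass with probability $c_{h\oplus h'}(i)$.

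Consider a selected site with tag $\tau$. Let $j$ be the auditor's desk at the hider's position. It does not depend on $h$ or on the hider's lottery entries. At this site, the players share exactly the bundle $(h,h',a)$ of desk $j$. By~(\ref{eq:bundle}), averaging over $h$, the site contributes to $W$
\[
\frac D2\,\langle c(i),c(j)\rangle\,\big(1+\theta\cdot\mathbf{1}[\,j\in I(\tau),\ z_j\ne a\,]\big).
\]
If $j=i$, this equals $D/2$, because $z_i=a$. If $j\ne i$, it is at most $(D/2)(1-\theta)(1+\theta)<D/2$ by~(\ref{eq:circle}). There are $L$ selected sites, and $\Pr[z_i=a]=1/2$. So $\Ex W\le LD/4=Q$. \eop

\pf{Proposition~\ref{p:unsat}}
Fix a plan of the hider. It determines a secret $z$, a coin $h$, a sheet and a position at each selected site. Call a selected site with tag $\tau$ \emph{faithful} if its position is $z$ restricted to $I(\tau)$. Let $\eta$ be the fraction of selected sites that are not faithful. We bound the expected payoff of each mode of the random plan that defines $\Ext(\nu)$.

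\smallskip
\textit{Audit.} Define $W$ as in the previous proof. The guess is right with probability $1/2$, whatever $i$ and $h'$ are. Given $i$, $h'$ and a right guess, the plans pass with probability $c_{h\oplus h'}(i)$. If they do, then
\[
W=D\,c_{h\oplus h'}(i)\sum\big(1+\theta\cdot\mathbf{1}[\,i\in I(\tau),\ \omega_i\ne z_i\,]\big).
\]
The sum is over the selected sites, and $\tau$ and $\omega$ are the tag and the hider's position of a site. The average of $c_{h\oplus h'}(i)^2$ over $h'$ is $1/2$. At an unfaithful site, the indicator is 1 for at least one of the $\ell$ values of $i$. Therefore
\[
\Ex W\ge\frac{LD}{4}\Big(1+\frac{\eta\theta}{\ell}\Big)=Q(1+8\lambda\eta).
\]

The samples of $\nu$ are independent of each other and of the other choices. Given the other choices, the payoff is 1 with probability at least $1-(1-\rho)^W\ge\rho W(1-\rho W/2)$. We have $W\le2LD=8Q$ and $\rho\le4n\delta$. By~(\ref{eq:small}), $\rho W/2\le16nQ\delta\le\lambda/2$. So the audit has expected payoff at least
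\[
(1-\lambda/2)(1+8\lambda\eta)\,Q\rho .
\]

\smallskip
\textit{Attack.} Suppose that $\eta\le1/2$. By Proposition~\ref{p:tags}b, the random tag $\tau$ is the tag of a faithful site with probability at least $32n\cdot3^{-r}$. Given $\tau$, all the guesses are right with probability $2^{-\ell/2}$. If both events occur, the plans pass and the players enter the same target at that site. So the attack has expected payoff at least
\[
32n\cdot3^{-r}2^{-\ell/2}=16nQ\delta\ge4Q\rho .
\]

\smallskip
\textit{The mixture.} If $\eta>1/2$, the audit alone contributes at least $(1-\lambda)(1-\lambda/2)(1+4\lambda)Q\rho$. If $\eta\le1/2$, the two modes contribute at least $\big((1-\lambda)(1-\lambda/2)+4\lambda\big)Q\rho$, which is no smaller. By Proposition~\ref{p:filter}b and~(\ref{eq:small}), the lift guarantees
\[
(1-\lambda/2)^2(1-\lambda)(1+4\lambda)\rho\ge(1-\lambda)^2(1+4\lambda)\rho .
\]
The right-hand side is at least $(1+2\lambda-7\lambda^2)\rho\ge(1+\lambda)\rho$, since $\lambda\le1/7$. \eop

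\pf{Proposition~\ref{p:nest}}
The game $\Gamma_T$ is a filtered game, so it is avoidable. Its width is at most $w_0$ by induction.

Each of the numbers $Q$, $D$, $6^rL$ and $2^{\ell/2}$ is at most $K$. So $|\Gamma_{k+1}|\le K^{O(g)}|\Gamma_k|$. We have $\log K=O(\ell\log\ell)$, $g=O(\ell^5)$, $T=O(\ell^3\log n)$ and $\ell=O(\log^4n)$. Hence
\[
\log|\Gamma_T|=O(Tg\log K)=O(\log^{37}n\cdot\log\log n).
\]

Let $\varphi$ be satisfiable. By Example~\ref{e:base} and Proposition~\ref{p:sat}, the hider can hold $\Gamma_k$ to $\delta+kg/K$. For $k=T$, this equals $2\delta$.

Let $\varphi$ be unsatisfiable. By Example~\ref{e:base} and Proposition~\ref{p:unsat}, $\nu_k$ guarantees $\min\{(1+\lambda)^k,4n\}\cdot\delta$. It remains to note that $(1+\lambda)^T\ge e^{\lambda T/2}\ge4n$. \eop

\section*{Proofs of Section~\ref{sec:hard}}

\pf{Proposition~\ref{p:main}}
The game and the formula are built in time polynomial in $|\Gamma_T|$ and $m=1/(4\delta)$. For large $n$, this is below $2^{(\log n)^{40}}$. If $\varphi$ is satisfiable, apply Proposition~\ref{p:formula}a with $\rho=2\delta=1/(2m)$. Otherwise, apply Proposition~\ref{p:formula}b with $\rho=4n\delta$, which is at most $1/2$ by~(\ref{eq:small}). Then $(1-\rho)^m\le e^{-n}\le2^{-n}$. \eop

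\pf{Proposition~\ref{p:lower}}
Given $\varphi$, build $F$. Let $S$ be the claimed time bound of the solver for size $N$ and $\opt=N^2$. Recall that $\log N\le(\log n)^{40}$. For the bound of a), $S=2^{(\log n)^{O(1)}}$. For the bound of b),
\[
\log S=O\big((\log n)^{40}\cdot2^{(\log n)^{4/5}}\big)=n^{o(1)}.
\]
In both cases $S=2^{o(n)}$.

\smallskip
\textit{Parts a) and b).} Run the solver for $S$ steps. If $\varphi$ is satisfiable, it halts. Otherwise it does not, since a solution has at least $2^n>S$ clauses. This decides 3-SAT in quasi-polynomial time in case a) and in time $2^{n^{o(1)}}$ in case b).

\smallskip
\textit{Part c).} The distribution $\pi$ is defined without knowing whether $\varphi$ is satisfiable. A sample is obtained by polynomially many (in $N$) uniform choices from explicit sets. So it can be drawn with fair coins in time polynomial in $N$, up to statistical distance $0.01$.

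Run the solver for $S$ steps and draw an independent sample $y$. Accept iff $y$ falsifies a printed clause. No assignment in the support of $\pi$ is extendable. So if $\varphi$ is satisfiable, we accept with probability at least $2/3-0.01$. Otherwise each printed clause has weight at most $2^{-n}$, and we accept with probability at most $S2^{-n}+0.01$. Repetition gives a bounded-error algorithm for 3-SAT with the time bounds above.

\smallskip
\textit{Part d).} Since $\log n\ge(\log N)^{1/40}$, we have $2^n\ge2^{2^{(\log N)^{1/40}}}$. So such an algorithm would decide $\varphi$ in time quasi-polynomial in $n$. \eop

\pf{Corollary~\ref{c:others}}
In each case, we build from $F$ an input of size polynomial in $N$. Its smallest output has size polynomial in $N$ if $\varphi$ is satisfiable, and at least $2^n-N^2$ otherwise. The argument for Proposition~\ref{p:lower}a then applies.

\smallskip
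\textit{Part a).} For each copy $i$ and node $v$, add two quantified variables. They say that all the constraints of $U_i$, respectively $B_i$, hold in the subtree of $v$. Add two more quantified variables per copy to compute the conjunction and the disjunction in~(\ref{eq:proj}) along $i=1,\dots,m$. Write down the definitions of these variables and assert that (\ref{eq:proj}) is false. This gives a CNF formula of constant treewidth whose projection on $Y$ is $\neg\exists X.F$. Its DNF formulas are exactly the negations of the solutions for $\exists X.F$.

\smallskip
\textit{Part b).} An OBDD for~(\ref{eq:proj}) reads the copies in turn. It keeps four bits for the values so far of $U_i$, $B_i$, the conjunction and the disjunction. Within a copy, it reads the variables of the root and then traverses the binary tree depth first, smaller subtree first. On visiting a node, it reads the variables of the children, checks the constraints of the node and forgets the variables of the node. At any moment it holds the variables of $O(\log N)$ nodes. So the OBDD has polynomial size and is built in polynomial time. Swapping its sinks gives the claim for DNF.

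\smallskip
\textit{Part c).} Let $C$ be the unit clause $x'_m$ and let $H$ be the rest of $F$. Setting all $x'_i$ to 0 shows that $\exists X.H\equiv\bigwedge_i(U_i\vee B_i)\equiv R$, where $R$ is as in the proof of Proposition~\ref{p:formula}a. Every solution for $\exists X.F$ is a valid $F^*$. Conversely, for every valid $F^*$, the formula $F^*\wedge R$ is a solution, and $|R|\le N^2$. \eop

\end{document}
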